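# ON THE COINCIDENCE OF RECURSIVE AND PROJECTIVE FACTORIZATIONS OVER DIRECTED GRAPHS

Claude

*Autonomous unpublished manuscript*

We ask over which directed graphs the recursive and projective factorizations of Matúš and Strohmeier describe the same positive probability distributions, for every choice of finite state spaces. Among graphs without opposite arrows they do so whenever each vertex has at most two parents. With three parents the question is undecidable, even for graphs that become acyclic after the erasure of one arrow. To each element of a finitely presented group we assign a graph for which the answer is affirmative exactly when the element has infinite order. Over complete graphs, every distribution is shown to factorize projectively if each variable has at least two states. For such state spaces this refutes a conjecture of the two authors.

## 1. INTRODUCTION

Attach to every vertex of a directed graph a Markov kernel conditioned on its parents. If the graph is acyclic, the product of the kernels is a probability distribution that has these kernels as its conditionals, see [8]. Cycles can destroy both properties. Matúš and Strohmeier [10] call a distribution *recursively* factorizable if it is a product of kernels, and *projectively* factorizable if it is a product of conditionals of local distributions with matching marginals. Over a circuit, passing from the first notion to the second means finding a positive stationary distribution of a stochastic matrix. They observed that this is always possible for positive distributions.

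It does not seem to have been asked how far this instance of the Perron–Frobenius theorem reaches. We call a graph a *Perron graph* if the two factorizations coincide for positive distributions on all finite state spaces. Graphs with no opposite arrows and at most two parents per vertex are Perron, see Theorem 4.1. With three parents, no algorithm recognizes the Perron graphs, see Theorem 5.3 and Corollary 5.4. The reason is that matching marginals force information sent along different routes to agree, and such agreements can imitate the relations of any finitely presented group. On the way we settle the three implications left open in [10] and the conjecture made there about complete graphs, see Example 3.1 and Theorem 3.2.

The closest later work is by Baier, Dubslaff, Hermanns and Käfer [4]. Like Wen [14] before them, they describe by linear constraints when given kernels over a cyclic graph come from one joint distribution. They also unfold the graph along a cutset and obtain a Markov chain, whose stationary local distributions need not match on their overlaps. Vorob'ev's theorem [13] concerns prescribed marginals rather than prescribed kernels, and there the well-behaved structures have a simple combinatorial description.

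Undecidability is known for translation-invariant extensions of marginals, through tilings [5], [6], and for conditional independence implication, through word problems [7], [9]. Our question involves neither an infinite lattice nor independence constraints. For fixed kernels it is a finite linear feasibility problem, and the graph is the only input.

## 2. FIRST OBSERVATIONS

We follow the notation of [10]. A *graph* $G=(V,E)$ is finite, directed and without loops. It is *oriented* if the arrows $(u,v)$ and $(v,u)$ never both belong to $E$. The set of parents of $v$ is $pa(v)$, and $cl(v)=pa(v)\cup\{v\}$ is the *family* of $v$. Subsets of families are called *faces*.

A *path* $(v_0,\dots,v_n)$, $n\ge0$, follows the arrows and may repeat vertices. It is *closed* if $v_0=v_n$. It is a *cycle* if, in addition, $n>0$ and there is no other repetition. Cycles that differ only in the starting vertex are counted as one. Concatenation of paths is written $pq$.

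Each vertex has a finite nonempty state space $X_v$, and we put $X_A=\prod_{v\in A}X_v$ and $X=X_V$. A superscript $A$ denotes the projection of a point, or the marginal of a function, to $X_A$. *Positive* means positive everywhere.

A *system of kernels* $\psi$ consists of probability distributions $\psi_v(\cdot|x_{pa(v)})$ on $X_v$, for all $v\in V$ and $x_{pa(v)}\in X_{pa(v)}$. A *projective system* $Q$ consists of probability distributions $Q_v$ on $X_{cl(v)}$ such that
$$Q_u^{pa(u)\cap cl(v)}=Q_v^{pa(u)\cap cl(v)},\qquad u,v\in V.$$
A *stationary system* for $\psi$ is a projective system with $Q_v=\psi_v\,Q_v^{pa(v)}$ for all $v$.

**Definition 2.1.** A probability distribution $P$ on $X$ is *recursively factorizable* (RF) if $P=\prod_v\psi_v$ for a system of kernels. It is *projectively factorizable* (PF) if $P=\prod_v Q_v/Q_v^{pa(v)}$ for a projective system, where $0/0=0$. The graph is *Perron* if, for every choice of state spaces, each positive RF distribution is PF.

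A positive PF distribution is RF, because all its $Q_v$ are positive and the ratios are kernels.

Let $G$ be oriented and $u\ne v$. One of the two vertices, say $u$, lies outside the family of the other, so that $cl(u)\cap cl(v)=pa(u)\cap cl(v)$. Projectivity then means that any two of the $Q_v$ agree on their common variables. Hence a projective system assigns a well-defined distribution $Q^S$ to every face $S$.

**Lemma 2.2.** Let $G$ be oriented and let $P=\prod_v\psi_v$ be a positive RF distribution. Then $P$ is PF if and only if $\psi$ has a positive stationary system.

P r o o f. Sufficiency is clear. Let $P$ be PF via $Q$. The $Q_v$ are positive, and we must show that the kernels $\phi_v=Q_v/Q_v^{pa(v)}$ equal $\psi_v$.

We first recall why matching marginals have a common signed extension, cf. [2]. Fix $z\in X$. Consider the indicators of the events $x^S=y$, where $S\subset V$ and $y\in X_S$ differs from $z^S$ in every coordinate. They form a basis of the real functions on $X$, and those with $S\subset cl(v)$ span the functions of $x^{cl(v)}$. Send such an indicator to $Q^S(y)$ if $S$ is a face, and to $0$ otherwise. On functions of $x^{cl(v)}$, the resulting linear functional is the expectation under $Q_v$.

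Applying the functional to the identity $\sum_v\log(\phi_v/\psi_v)=0$ gives
$$\sum_{v\in V}\ \sum_{y\in X_{pa(v)}}Q_v^{pa(v)}(y)\ I\big(\phi_v(\cdot|y)\,\big\|\,\psi_v(\cdot|y)\big)=0,$$
where $I$ is the information divergence. The weights are positive, so every divergence vanishes. □

Next we remove the requirement that the product of the kernels sum to one.

**Proposition 2.3.** An oriented graph is Perron if and only if every positive system of kernels, on any state spaces, has a positive stationary system. In that case every system of kernels has a stationary system.

P r o o f. The condition is sufficient by Lemma 2.2. Let $G$ be Perron and $\psi$ positive, and put $Z=\sum_x\prod_v\psi_v$. Take an integer $q>\max(1,1/Z)$. We construct positive kernels $\psi'$ on the spaces $Y_v=\{1,\dots,q\}$ whose product sums to $1/Z$.

If $G$ is acyclic, then $Z=1$ and uniform kernels will do. Otherwise choose a cycle, of length $n$, and give uniform kernels to the vertices outside it. Give its $i$-th vertex the kernel
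$$\theta_i\,\mathbf 1[y=y']+(1-\theta_i)/q,\qquad -1/(q-1)<\theta_i<1,$$
where $y$ is the state of this vertex and $y'$ that of its predecessor on the cycle. These kernels are positive. The product of all kernels sums to the trace of a product of $n$ matrices, namely to $1+(q-1)\theta_1\cdots\theta_n$. Taking $\theta_2,\dots,\theta_n$ near $1$, we see that this number attains every value in $(0,q)$, in particular $1/Z$.

The kernels $\psi_v\psi'_v$ on the spaces $X_v\times Y_v$ now define a positive RF distribution. By Lemma 2.2 they have a positive stationary system. Summing out the $Y$-coordinates gives one for $\psi$.

Finally, any system of kernels is a limit of positive ones, and a limit point of their stationary systems is stationary for it. □

The proof used the Perron property only for state spaces with at least two elements. For oriented graphs, excluding singletons from Definition 2.1 would therefore change nothing.

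## 3. ZEROS AND OPPOSITE ARROWS

Without positivity, RF does not imply PF even over a circuit of length three [10, Example 3.3]. The converse was left open in [10, Section 5]. It was also left open for the *consistent* factorization, where the $Q_v$ are marginals of one distribution, and for the *marginal* factorization, where they are marginals of $P$ itself. One example disproves all three implications.

**Example 3.1.** Take six binary variables and the arrows $(1,3)$, $(2,3)$, $(4,5)$, $(5,6)$, $(6,4)$. Let $P$ be uniform on the four points with $x_1=x_2=x_3$ and $x_4=x_5=x_6$.

The ratio $P^{cl(v)}/P^{pa(v)}$ equals $1/2$ for $v=1,2$. For $v=3$ it is the indicator of $x_1=x_2=x_3$, by the convention $0/0=0$. The other three ratios multiply to the indicator of $x_4=x_5=x_6$. Thus $P$ factorizes marginally.

If $P=\psi_1\cdots\psi_6$, summation over $x_3,\dots,x_6$ would make $P^{\{1,2\}}$ proportional to $\psi_1\psi_2$. But the first two variables are dependent, so $P$ is not RF.

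Let $K_n$ be the graph on $\{1,\dots,n\}$ with all $n(n-1)$ arrows. Every distribution is RF over $K_n$, and it was conjectured in [10, Section 2] that some distribution is not PF over $K_3$. This is true only when a variable has a single state.

**Theorem 3.2.** Let $n\ge2$. If $|X_v|\ge2$ for all $v$, then every probability distribution on $X$ is PF over $K_n$. If some $X_u$ is a singleton, then the PF distributions are exactly the product distributions.

P r o o f. Over $K_n$, projectivity reads $Q_u^{V-u}=Q_v^{V-u}$. Product distributions are PF via $Q_v=P$. If $X_u$ is a singleton, all $Q_v$ coincide and the factorization is consistent. By [10, Lemma 2.3], only product distributions factorize consistently over $K_n$.

Now let all $|X_v|\ge2$. Choose nowhere vanishing real functions $\chi_v$ on $X_v$ with zero sums, and put $\chi=\prod_v\chi_v$. Let $B_1=\max(\chi,0)$ and $B_v=\max(-\chi,0)$ for $v>1$. For every $u$, the marginal $B_v^{V-u}$ is positive and does not depend on $v$.

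Thus, for any function $A\ge0$ on $X$, the functions $A+B_v$ divided by their common total mass form a projective system. The corresponding product of ratios is
$$F(A)=\prod_{v\in V}\frac{A+B_v}{A^{V-v}+B_v^{V-v}}.$$
The map $F$ is continuous. Since $B_1B_2=0$, the function $F(A)$ vanishes wherever $A$ does. It suffices to show that a distribution $P$ outside the range of $F$ is a product distribution.

For $r>0$ let $D_r=\{A\ge0;\ \sum_xA(x)\le r\}$. By Brouwer's theorem, some $A_r\in D_r$ is the Euclidean projection of $A_r+P-F(A_r)$ onto $D_r$. Then $A_r$ maximizes the linear function $\langle P-F(A_r),\cdot\rangle$ over $D_r$. Consequently $F(A_r)\le P$ wherever $A_r>0$, and hence everywhere. If $A_r$ had mass less than $r$, maximality would also give $P\le F(A_r)$, contrary to the choice of $P$. So $A_r/r$ is a probability distribution.

Let $R$ be a limit point of $A_r/r$ as $r\to\infty$. On the support of $R$ we get $\prod_vR/R^{V-v}\le P$. We finish with an entropy estimate like that of [10, Lemma 2.3]. With entropies taken under $R$, every $u\in V$ satisfies
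$$0\le I(R\|P)\le\sum_{v\in V}H(v|V-v)-H(V)\le H(u|V-u)-H(u)\le0.$$
The third inequality follows from the chain rule for $H(V)$ started at $u$. Hence $R=P$, and each variable is independent of the set of all the others. □

## 4. FACTORIZATIONS WITH TWO PARENTS

When the parents of every vertex are nonadjacent, one can declare them independent and solve a fixed-point equation of the kind surveyed in [3]. Two adjacent parents must instead inherit their joint distribution from one of their own families. The following proof uses a small admixture of the first rule to keep the second one consistent.

**Theorem 4.1.** Every oriented graph with at most two parents per vertex is Perron.

P r o o f. We verify the condition of Proposition 2.3. Let all $\psi_v\ge\eta>0$. For an arbitrary collection $R$ of probability distributions $R_v$ on $X_{cl(v)}$, define distributions on $X_{pa(v)}$ by
$$M_v(R)=\prod_{a\in pa(v)}R_a^a,\qquad
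N_v(R)=\begin{cases}R_b^{\{a,b\}},& pa(v)=\{a,b\}\text{ and }(a,b)\in E,\\ M_v(R),&\text{otherwise.}\end{cases}$$
As $G$ is oriented, $N_v(R)$ is well defined. It depends on $v$ only through the set $pa(v)$.

For $0<\varepsilon<1$, Brouwer's theorem gives $R$ such that
$$R_v=\psi_v\cdot\big(\varepsilon M_v(R)+(1-\varepsilon)N_v(R)\big),\qquad v\in V.$$
Let $\delta$ be the maximum of $\|R_v^a-R_a^a\|_1$ over the arrows $(a,v)$, or zero if there are none. The $a$-marginal of $M_v(R)$ is $R_a^a$. That of $N_v(R)$ is either $R_a^a$ or $R_b^a$ for some arrow $(a,b)$. Therefore $\delta\le(1-\varepsilon)\delta$, so $\delta=0$. A limit point $Q$ of these collections as $\varepsilon\to0$ satisfies
$$Q_v=\psi_v\,N_v(Q),\qquad Q_v^a=Q_a^a\quad\text{for }a\in cl(v).\tag{1}$$

To check projectivity, let $S=pa(u)\cap cl(v)$. If $|S|\le1$, the second part of (1) applies. If $|S|=2$, then $S=pa(u)$ and $Q_u^S=N_u(Q)$. When $v\notin S$, we have $S=pa(v)$ and $N_u(Q)=N_v(Q)=Q_v^S$. When $v\in S$, we have $S=\{a,v\}$ with $(a,v)\in E$, and $N_u(Q)=Q_v^S$ by definition. Thus $Q$ is stationary.

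By (1), $Q_a^a\ge\eta$ for every vertex $a$, and $Q_b^{\{a,b\}}\ge\eta\,Q_a^a\ge\eta^2$ for every arrow $(a,b)$. Hence all $N_v(Q)$ and all $Q_v$ are positive. □

The assumption that the graph is oriented cannot be dropped, since $K_3$ is not Perron by the singleton case of Theorem 3.2. The bound on the number of parents cannot be raised either.

**Example 4.2.** Add to the cycle $(1,2,3,1)$ a common child of its three vertices. Take binary state spaces and kernels prescribing $x_2=x_1$, $x_3=x_2$ and $x_1=1-x_3$. Since $\{1,2,3\}$ is a face, a stationary system would yield a distribution under which all three equations hold. This is impossible, so the graph is not Perron by Proposition 2.3.

## 5. FACTORIZATIONS WITH THREE PARENTS

The equations of Example 4.2 form a liar cycle in the sense of [1]. Such a cycle can be contradictory even when no face contains it, because large state spaces let the vertices keep records of their ancestors.

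Fix a vertex $o$. Let $\approx$ be the smallest reflexive and symmetric relation on the paths starting at $o$ such that:

(a) $p\approx p'$ whenever $p'$ extends $p$ by one arrow;

(b) if $p\approx q$, $q\approx r$, and the last vertices of $p,q,r$ form a face, then $p\approx r$.

The last vertices of two related paths always form a face. Two applications of (b) give a further rule:

(c) Let $p\approx q$, and let $p'$ and $q'$ extend $p$ and $q$ by at most one arrow each. If any three of the four last vertices form a face, then $p'\approx q'$.

**Lemma 5.1.** Let $G$ be oriented. Suppose that $\gamma p\approx p$ for a path $p$ starting at $o$ and a closed path $\gamma$ at $o$ of positive length. Then, on suitable state spaces, some system of kernels has no stationary system.

P r o o f. Fix a finite derivation of $\gamma p\approx p$, and let $L$ bound the lengths of the paths in it. Introduce a bit $x(r)$ for every path $r$ from $o$ of length at most $L$, and store it at the last vertex of $r$. A state of $v$ is an assignment of values to the bits stored at $v$.

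Write $r^-$ for $r$ without its last arrow, and $x(o)$ for the bit of the path of length zero. The equations
$$x(r)=x(r^-)\quad\text{for }r\text{ of positive length},\qquad x(o)=1-x(\gamma^-)\tag{2}$$
express the state of each vertex through the states of its parents. They therefore define deterministic kernels.

Suppose $Q$ is stationary for these kernels. Say that a statement about bits stored in a face $S$ *holds* if it has probability one under $Q^S$. By projectivity, the choice of $S$ does not matter. The equations (2) hold. By induction along the derivation, $x(r)=x(r')$ holds for every relation $r\approx r'$ occurring in it. Indeed, rule (a) is covered by (2), and in rule (b) the three bits are stored in one face. Thus $x(\gamma p)=x(p)$ holds.

On the other hand, $x(\gamma r)\ne x(r)$ holds for every initial segment $r$ of $p$. For $r$ of length zero this follows from (2) within $cl(o)$. The step from $r^-$ to $r$ follows from (2) within the face formed by the last arrow of $r$. Taking $r=p$ gives a contradiction. □

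We turn to a sufficient condition. A *cocycle* on $G$ with values in a group assigns an element $\lambda(a,b)$ to each ordered pair of vertices forming a face, including pairs with $a=b$, so that
$$\lambda(a,b)\lambda(b,c)=\lambda(a,c)\quad\text{whenever }\{a,b,c\}\text{ is a face.}$$
In particular, $\lambda(a,a)=1$ and $\lambda(b,a)=\lambda(a,b)^{-1}$. For a path $p$, let $\lambda(p)$ be the ordered product over its arrows. If the group is $\Gamma\times\mathbb Z$, we call the integer coordinate of $\lambda(u,v)$ the *delay* of the arrow $(u,v)$.

The next proof unfolds the graph over such a group, where [4] unfolds it over time alone.

**Lemma 5.2.** Let $\Gamma$ be a countable group, and let $\lambda$ be a cocycle on an oriented graph $G$ with values in $\Lambda=\Gamma\times\mathbb Z$. Suppose that every arrow lying on a cycle has delay $0$ or $1$. Suppose also that exactly one cycle $C$ consists of arrows of delay $0$, and that $\lambda(C)$ has infinite order. Then $G$ is Perron.

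P r o o f. Let $C$ start at $o$, and let all $\psi_v\ge\eta>0$. Form the graph on $\Lambda\times V$ in which the parents of $(g,v)$ are the vertices $(g\lambda(v,u),u)$, $u\in pa(v)$. The *time* of $(g,v)$ is the integer coordinate of $g$. Left translations by elements of $\Lambda$ are automorphisms of this graph, and they shift time by constants.

Mark each integer and each vertex of $\Lambda\times V$ independently with probability $\varepsilon\in(0,1)$. Call a vertex *cut* if it or its time is marked. We claim that, almost surely, every infinite sequence of vertices in which each term is followed by one of its parents contains a cut vertex.

Project such a sequence to $G$. An arrow used twice lies on a cycle, so from some point on the time drops by $0$ or $1$ at each step. There are two cases.

- The time passes through all sufficiently negative integers. Almost surely, infinitely many negative integers are marked.
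- The time is eventually constant. Then the projection eventually uses only arrows lying on cycles of delay $0$, so it winds backwards around $C$. For some $g$, the sequence contains all the vertices $(g\lambda(C)^{-j},o)$, $j\ge0$. These are distinct because $\lambda(C)$ has infinite order. Almost surely, for each of the countably many $g$, one of them is marked.

This proves the claim.

Choose functions $F_v:X_{pa(v)}\times[0,1]\to X_v$ such that $F_v(y,U)$ has distribution $\psi_v(\cdot|y)$ for uniform $U$. Since $\psi_v\ge\eta$, we can reserve for each $x_v$ an interval of length $\eta$ on which $F_v(y,\cdot)=x_v$ for all $y$. Take independent uniform variables $U_\alpha$, $\alpha\in\Lambda\times V$, independent of the marks, and fix $z\in X$. For $\alpha=(g,v)$ put
$$\xi(\alpha)=\begin{cases}z^v,&\alpha\text{ is cut},\\ F_v\big((\xi(g\lambda(v,u),u))_{u\in pa(v)},\,U_\alpha\big),&\text{otherwise.}\end{cases}$$
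By the claim and König's lemma, this recursion almost surely determines each $\xi(\alpha)$ in finitely many steps. The construction commutes with left translations, so the law of $\xi$ is invariant under them.

Let $R_v$ be the law of $(\xi(\lambda(v,a),a))_{a\in cl(v)}$. If $s\in S\subset cl(v)$, then $\lambda(v,a)=\lambda(v,s)\lambda(s,a)$ for all $a\in S$. By invariance, $R_v^S$ is the law of $(\xi(\lambda(s,a),a))_{a\in S}$, which does not depend on $v$. Thus $R$ is projective.

Condition on the marks, and suppose that $\alpha=(1,v)$ is not cut. The values at its parents are computed without using $U_\alpha$, since otherwise there would be a cycle of uncut vertices, contrary to the claim. Given these values, $\xi(\alpha)$ therefore has the distribution prescribed by $\psi_v$. As $\alpha$ is cut with probability at most $2\varepsilon$, we obtain
$$\big|R_v-\psi_vR_v^{pa(v)}\big|\le2\varepsilon$$
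at every point. With $m=|cl(v)|$, the reserved intervals also give $R_v\ge(1-2m\varepsilon)\eta^m$. A limit point of $R$ as $\varepsilon\to0$ is hence a positive stationary system, and Proposition 2.3 applies. □

For the graphs constructed next, one of the two lemmas always applies.

**Theorem 5.3.** From a finite presentation of a group $\Gamma$ and a word representing $w\in\Gamma$, one can compute an oriented graph $G$ that has at most three parents per vertex, becomes acyclic after the erasure of one arrow, and makes the following statements equivalent.

(i) $G$ is Perron.

(ii) Every system of kernels over $G$, on any state spaces, has a stationary system.

(iii) The element $w$ has infinite order.

P r o o f. The construction is a directed version of the presentation complex of a group, with closed paths for the generators and triangulated strips for the relations.

*The presentation.* Add to the generators their formal inverses, with the relators $ss^{-1}$ and $s^{-1}s$. Add two new letters $s_0,s_1$, with the relators $s_0w^{-1}$ and $s_1$. We obtain letters $s_0,\dots,s_k$ and a finite set $W$ of words that present $\Gamma$ as a monoid. Thus a word represents the unit exactly when it arises from the empty word by insertions and deletions of words from $W$. The letter $s_0$ represents $w$, and $s_1$ represents the unit.

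*The core.* Take vertices $c_0,\dots,c_{k+1},a_1,\dots,a_k$, put $o=c_0$, and draw the arrows of the cycles
$$\ell_0=(c_0,c_1,\dots,c_{k+1},c_0),\qquad \ell_i=(c_0,a_i,c_{i+1},\dots,c_{k+1},c_0),\quad1\le i\le k.$$
The families of this graph are $\{c_{k+1},c_0\}$, $\{c_0,c_1\}$, and the sets $\{c_0,a_i\}$ and $\{c_i,a_i,c_{i+1}\}$ for $1\le i\le k$. Any two of them share at most one vertex.

For a word $\sigma$, let $\ell(\sigma)$ be the closed path obtained by replacing each letter $s_i$ with $\ell_i$. Let $d(\sigma)$ count the letters of $\sigma$ other than $s_0$, and put $t=\ell_1$. Consider the finitely many pairs of closed paths
$$(\ell_it,\ t\ell_i),\quad0\le i\le k,\qquad\text{and}\qquad(\ell(\rho),\ t^{d(\rho)}),\quad\rho\in W.\tag{3}$$

*The strips.* For each pair $(\pi,\pi')$ in (3), list the vertices of the two paths as $v_0,\dots,v_n$ and $v'_0,\dots,v'_n$, padding the shorter list at its end with copies of $o$. Add new vertices $y_j,y'_j$, $0\le j\le n$, and the arrows of the paths $(o,y_0,\dots,y_n)$ and $(o,y'_0,\dots,y'_n)$. The following sets are called *cells*:
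$$\{o,y_0,y'_0\},\qquad\{o,y_n,y'_n\},\tag{4}$$
$$\{v_{j-1},v_j,y_{j-1},y_j\},\quad\{y_{j-1},y_j,y'_{j-1},y'_j\},\quad\{y'_{j-1},y'_j,v'_{j-1},v'_j\},\qquad1\le j\le n.\tag{5}$$
For every cell and every three-element subset of it, add a new childless vertex, an *observer*, whose parents are that subset. Each cell has at least three elements, so all its subsets with at most three elements become faces.

This completes $G$. It is oriented and has at most three parents per vertex. Its cycles are $\ell_0,\dots,\ell_k$, and all of them use the arrow $(c_{k+1},c_0)$.

The implication (i) ⇒ (ii) is part of Proposition 2.3.

*Proof of* (ii) ⇒ (iii). On closed paths at $o$, the relation $\approx$ is an equivalence by (b). By (c), it is preserved when a common path is appended. We show that
$$p\pi q\approx p\pi'q\tag{6}$$
for every pair $(\pi,\pi')$ in (3) and all closed paths $p,q$ at $o$.

Let $p_j$ be $p$ followed by $(v_0,\dots,v_j)$, with the padding omitted. Let $r_j$ be $p$ followed by $(o,y_0,\dots,y_j)$. Define $p'_j$ and $r'_j$ in the same way. The three relations
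$$p_j\approx r_j,\qquad r_j\approx r'_j,\qquad r'_j\approx p'_j$$
hold for $j=0$ by (a), (b) and the first cell in (4). They pass from $j-1$ to $j$ by (c) and the three cells in (5). For $j=n$, all the last vertices lie in the second cell in (4), so (b) gives $p\pi\approx p\pi'$. Appending $q$ proves (6).

Next, every word $\sigma$ representing the unit satisfies
$$\ell(\sigma)\,t^N\approx t^{N+d(\sigma)}\quad\text{for all sufficiently large }N.\tag{7}$$
This is trivial for the empty word. For $\rho\in W$, relation (6) lets us replace $\ell(\rho)$ by $t^{d(\rho)}$ and then move these copies of $t$ to the right. Hence
$$\ell(\sigma_1\rho\sigma_2)\,t^N\approx\ell(\sigma_1\sigma_2)\,t^{N+d(\rho)}.$$
It follows that (7) holds for $\sigma_1\rho\sigma_2$ if and only if it holds for $\sigma_1\sigma_2$. This proves (7).

Suppose $w^m=1$ with $m\ge1$. Then (7), applied to $\sigma=s_0^m$, gives $\ell_0^m\,t^N\approx t^N$ for large $N$. By Lemma 5.1, statement (ii) fails.

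*Proof of* (iii) ⇒ (i). We construct a cocycle with values in $\Gamma\times\mathbb Z$, whose unit is written $1$. Put
$$\lambda(c_0,c_1)=(s_0,0),\qquad\lambda(c_0,a_i)=(s_i,1),\quad1\le i\le k,$$
and give the value $1$ to the other arrows of the core and to all pairs $(v,v)$. Within a family $cl(v)$ of the core, set $\lambda(a,b)=\lambda(a,v)\lambda(b,v)^{-1}$. These families share at most one vertex, so this defines a cocycle on the core. We have $\lambda(\ell(\sigma))=(\sigma,d(\sigma))$. The two paths of each pair in (3) therefore have the same value.

For such a pair, let $g_j=\lambda(v_0,v_1)\cdots\lambda(v_{j-1},v_j)$, and define $g'_j$ likewise. Then $g_0=g'_0=1$ and $g_n=g'_n$. In each cell, give every vertex $a$ a position $h(a)$ as follows.

- All $y_j$ and $y'_j$ have position $1$.
- In the cells (5), $v_i$ has position $g_i$ and $v'_i$ has position $g'_i$.
- In the two cells (4), $o$ has position $g_0$ and $g_n$, respectively.

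Within the cell, put $\lambda(a,b)=h(a)^{-1}h(b)$.

We check that no pair of vertices receives two different values. Two distinct core vertices in a cell are joined by an arrow and receive their old value. Two vertices outside the core receive the value $1$. The vertex $y_j$ shares a cell only with those core vertices that occur as $v_i$ with $|i-j|\le1$, and then $\lambda(y_j,v_i)=g_i$. If two such indices give the same vertex, all steps between them are padding, because the core has no closed path of length one or two. The two values $g_i$ are then equal. The same argument applies to $y'_j$, using $g_0=g'_0$ and $g_n=g'_n$.

The families of the vertices $y_j$ and $y'_j$ are contained in cells. An observer belongs to no family but its own. There we extend $\lambda$ by giving the observer position $1$ and keeping the positions of its parents in their cell. Thus $\lambda$ is a cocycle on $G$.

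All arrows on cycles have delay $0$ or $1$. The only cycle of delay $0$ is $\ell_0$, and $\lambda(\ell_0)=(w,0)$ has infinite order by (iii). Lemma 5.2 yields (i). □

**Corollary 5.4.** Consider the oriented graphs that have at most three parents per vertex and become acyclic after the erasure of one arrow. No algorithm decides which of them are Perron. Moreover, there is no computable function $f$ such that each non-Perron graph in this class has a positive RF distribution that is not PF and has all $|X_v|\le f(|V|)$.

P r o o f. By the Novikov–Boone theorem [11, Chapter 12], there is a finitely presented group $\Gamma_0$ for which no algorithm decides whether a word $\sigma$ represents the unit. Let $\Gamma$ be the free product of $\Gamma_0$ with an infinite cyclic group generated by $b$, and put $w=\sigma b\sigma^{-1}b^{-1}$. If $\sigma=1$ in $\Gamma_0$, then $w=1$. Otherwise $w$ has infinite order, by the normal form in free products. The graph of Theorem 5.3 is thus Perron exactly when $\sigma\ne1$, which proves the first assertion.

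For a fixed graph and fixed state spaces, the statement that every positive RF distribution is PF is a first-order sentence about the ordered field of real numbers. Such sentences are decidable by Tarski's theorem [12]. A computable $f$ would reduce the Perron property to finitely many of them. □

## 6. CONCLUSION

For positive distributions over oriented graphs, the threshold lies between two and three parents. With at most two, the recursive and projective factorizations always coincide. With three, their coincidence on all finite state spaces is undecidable, and the state spaces needed to separate them obey no computable bound. By Theorem 5.3(ii), it is equally undecidable whether every system of kernels over a given graph is realized by local distributions with matching marginals.

Two questions remain open. We do not know whether every oriented graph that is not Perron contains the obstruction $\gamma p\approx p$ of Lemma 5.1; for the graphs of Theorem 5.3 it does. We also do not know whether the Perron property is decidable for graphs with at most two parents per vertex when opposite arrows are allowed.
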